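# An Elementary Proof of the Convergence Rate of Differentially Private M-estimators from Hybrid Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

A private dataset can be summarized under differential privacy by placing noisy nearest-neighbor weights on an independent public dataset. Wang, Ji, Kim, Wang, Xiong and Jiang gave a convergence rate for the resulting M-estimator, for a convex contrast with bounded Lipschitz gradient and positive definite population Hessian. Their argument needs a root-$n$ bound on an empirical process, uniformly in the parameter. We give a short, self-contained proof in which the variance of a sample mean replaces that bound. It treats signed and nonnegative weights together and removes a logarithm from the rate. The asserted local minimizer exists always when the parameter space is compact, and with probability tending to one when the rate tends to zero. An example shows that it can fail to exist when neither condition holds.

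**Index Terms:** differential privacy; M-estimators; hybrid datasets; convergence rate

## 1 Introduction

Medical records are usually confidential, but some patients consent to publish theirs. These public records can stand in for the confidential ones once they are reweighted to correct the difference between the two populations. If the weights are released under differential privacy (DP) [1], an analyst can fit any number of models to them at no further privacy cost. The statistical question is how accurate the fitted models are.

Lei [2] answered this question for M-estimators computed from a perturbed histogram. Wang et al. [3] replaced the histogram cells by the nearest-neighbor cells of a public dataset $E$ of size $n_E$. For a private dataset $D$ of size $n_D$, their main result [3, Proposition 3] asserts that, under conditions (A1)–(A3) below, the weighted objective has a local minimizer with error

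$$O_p\left(\frac{n_E\log n_E}{n_D}\vee d(D,E)\vee\frac1{\sqrt{n_D}}\right).\tag{1}$$

Here $d(D,E)$ is the mean distance from a private point to $E$. The proof in [3] is a sketch that refers to [2]. It requires the empirical gradient to be within $O_p(n_D^{-1/2})$ of its mean uniformly over a neighborhood of the true parameter, which is an empirical process estimate (see [4, Chapter 19]). It then applies Lemma 9 of [2] to locate a zero of the gradient, and refers to a further theorem of [2] for nonnegative weights.

There are general ways to avoid empirical processes. Hjort and Pollard [5] use convexity of the objective, which negative weights can destroy. Cramér's method [6] and its deterministic form due to Kuchibhotla [7] control second derivatives of the sample objective throughout a neighborhood. Noisy nearest-neighbor weights also appear in Private Evolution [8], [9], where the error is measured in Wasserstein distance.

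Our proof starts from the fact that the objective sees $D$ only through $n_E$ cell frequencies. Their $\ell_1$ error is of order at most $\sqrt{n_E/n_D}$, and it controls all parameter values at once. Xu and Mannor [10] used this device to bound generalization errors. Applied directly, it is too crude to give (1). We apply it only to the *change* in the gradient between the true parameter and the estimator. It is then multiplied by the estimation error, so in the end only its square appears. That square is of order $n_E/n_D$, which the rate already contains. Evaluating at the true parameter and absorbing a remainder is classical [6], as is comparing a first-order condition with curvature (see, e.g., [11]).

The contributions are (i) a complete proof of (1), without the logarithm, that uses no covering argument, exponential inequality, limit theorem or sample Hessian, and (ii) an explicit finite-sample bound from the same lines (both in Section 4). As in [2, Lemma 9], existence of the local minimizer is obtained when the rate tends to zero. For a compact parameter space no such condition is needed. The statement in [3] mentions neither condition, and Section 5 shows that it is false if both are dropped. Section 6 concludes.

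## 2 Preliminary

### 2.1 Setting and notation

The private points $X_1,\dots,X_{n_D}$ of $D$ are i.i.d. with law $P$. The public dataset $E=\{y_1,\dots,y_{n_E}\}$ is independent of $D$, as in [3]. All points lie in a set $\mathcal X\subseteq\mathbb R^p$, which may be unbounded. Let $\pi(x)$ be the point of $E$ nearest to $x$. It is treated as unique in [3], and we break any tie by the smallest index. Put

$$d(D,E)=\frac1{n_D}\sum_{j=1}^{n_D}\|X_j-\pi(X_j)\|.$$

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $a\vee b=\max\{a,b\}$. For a fixed scalar or vector function $\phi$, let

$$\Delta\phi=\frac1{n_D}\sum_{j=1}^{n_D}\phi(X_j)-\int\phi\,dP .$$

Variances of independent terms add, so

$$\|\phi\|\le c\ \text{ everywhere}\quad\Longrightarrow\quad(\mathbb E\|\Delta\phi\|)^2\le\mathbb E\|\Delta\phi\|^2\le c^2/n_D.\tag{2}$$

### 2.2 M-estimation

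Let $\Theta\subseteq\mathbb R^q$ be convex, let $m(x,\theta)$ be a contrast function, and let $\theta^*$ minimize $M(\theta)=\int m(x,\theta)\,dP(x)$ over $\Theta$. We work under the conditions of [2], [3].

- **(A1)** The gradient $g(x,\theta)=\partial_\theta m(x,\theta)$ exists, and $\|g\|\le C_1$ on $\mathcal X\times\Theta$.
- **(A2)** $g$ is $C_2$-Lipschitz in each of its two arguments.
- **(A3)** $m$ is convex in $\theta$, $M$ is twice continuously differentiable, and $M''(\theta^*)$ is positive definite.

By (A1) we may differentiate under the integral, so $M'(\theta)=\int g(x,\theta)\,dP(x)$.

As in [3], $\theta^*$ is taken to have a compact neighborhood in $\Theta$. This is automatic if $\Theta$ is closed or $\theta^*$ is an interior point. Fix $\rho>0$ such that

$$\Theta_0=\{\theta\in\Theta:\|\theta-\theta^*\|\le\rho\}$$

is compact. If $\Theta$ itself is compact, take $\rho$ so large that $\Theta_0=\Theta$.

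## 3 DP M-estimators from Weighted Public Data

For any $a\in\mathbb R^{n_E}$, define the weighted objective and its gradient by

$$M_{(E,a)}(\theta)=\sum_{i=1}^{n_E}a_i\,m(y_i,\theta),\qquad G_a(\theta)=\sum_{i=1}^{n_E}a_i\,g(y_i,\theta).$$

The gradient is linear in $a$, and (A1) and (A2) give

$$\|G_a(\theta)\|\le C_1\|a\|_1,\qquad \|G_a(\theta)\|\le\|G_a(\theta^*)\|+C_2\|a\|_1\|\theta-\theta^*\|.\tag{3}$$

**Definition 1 (Noisy weights [3]).** Fix a privacy parameter $\varepsilon>0$. Let $Z_1,\dots,Z_{n_E}$ be i.i.d. Laplace variables of scale $2/\varepsilon$, independent of the data, so that $\mathbb E|Z_i|=2/\varepsilon$. Set

$$w_i=\frac{|\{j:\pi(X_j)=y_i\}|}{n_D},\qquad \tilde w_i=w_i+\frac{Z_i}{n_D},\qquad \tilde w_i^+=\tilde w_i\vee0 .$$

The two DP M-estimators are obtained by minimizing $M_{(E,v)}$ with $v=\tilde w$ or $v=\tilde w^+$.

Both weight vectors are $\varepsilon$-differentially private by the Laplace mechanism [1], although we do not use this. Since $w_i\ge0$, truncation cannot move $\tilde w_i$ away from $w_i$. Hence, for either choice of $v$,

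$$\|v-w\|_1\le\|Z\|_1/n_D.\tag{4}$$

## 4 Accuracy of the DP M-estimators

Subsection 4.1 proves the rate. Subsection 4.2 records a refinement for signed weights.

### 4.1 Convergence Rate

Condition (A3) is used only through the following calculus fact.

**Lemma 1.** *Under (A3), there is $\lambda>0$ such that $\langle M'(\theta),\theta-\theta^*\rangle\ge\lambda\|\theta-\theta^*\|^2$ for all $\theta\in\Theta_0$.*

**Proof.** By continuity, choose $\mu>0$ and $t_0\in(0,1]$ such that $M''\succeq\mu I$ within distance $t_0\rho$ of $\theta^*$. With $h=\theta-\theta^*$,

$$\langle M'(\theta),h\rangle=\langle M'(\theta^*),h\rangle+\int_0^1h^\top M''(\theta^*+th)\,h\,dt .$$

The first term is nonnegative because $\theta^*$ is a minimizer. The integrand is nonnegative by convexity, and it is at least $\mu\|h\|^2$ for $t\le t_0$. Take $\lambda=\mu t_0$. ∎

**Proposition 1.** *In the setting of Section 2, assume (A1)–(A3) and let $v=\tilde w$ or $v=\tilde w^+$. Let $\hat\theta$ be any minimizer of $M_{(E,v)}$ over the compact set $\Theta_0$. Then, for all $n_D$ and $n_E$, there is a random variable $\xi\ge0$ with*

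$$\|\hat\theta-\theta^*\|\le\frac{2C_2}{\lambda}\,d(D,E)+\xi,\qquad \mathbb E\xi\le\frac{4C_1}{\lambda\sqrt{n_D}}+\left(\frac{4C_1}{\lambda\varepsilon}+\frac{C_2^2\rho}{\lambda^2}\right)\frac{n_E}{n_D}.\tag{5}$$

*In particular,*

$$\|\hat\theta-\theta^*\|=O_p(R),\qquad\text{where } R=\frac{n_E}{n_D}\vee d(D,E)\vee\frac1{\sqrt{n_D}}.\tag{6}$$

*If $\Theta$ is compact, $\hat\theta$ is a global minimizer of $M_{(E,v)}$ on $\Theta$. For general $\Theta$, if $R\to0$ in probability, then $\hat\theta$ is a local minimizer on $\Theta$ with probability tending to one.*

Since $R$ is at most the rate in (1) once $n_E\ge3$, this gives [3, Proposition 3] for both estimators.

**Proof.** Condition on $E$, and let $\bar w_i=P\{x:\pi(x)=y_i\}$ be the mean of $w_i$. Split the gradient error as

$$G_v-M'=\underbrace{G_{v-w}}_{\text{noise}}+\underbrace{G_{w-\bar w}}_{\text{sampling}}+\underbrace{(G_{\bar w}-M')}_{\text{bias}} .$$

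Each of the next three bounds holds for all $\theta$ at once, and the random variables $N,A,S,B$ in them do not depend on $\theta$.

*Noise.* By (3) and (4),

$$\|G_{v-w}(\theta)\|\le N:=C_1\|Z\|_1/n_D,\qquad \mathbb EN=\frac{2C_1n_E}{\varepsilon n_D}.$$

*Sampling.* Put $A=\|G_{w-\bar w}(\theta^*)\|$ and $S=\|w-\bar w\|_1$. By (3),

$$\|G_{w-\bar w}(\theta)\|\le A+C_2S\,\|\theta-\theta^*\|.$$

Here $A=\|\Delta\phi\|$ with $\phi(x)=g(\pi(x),\theta^*)$, so $\mathbb EA\le C_1/\sqrt{n_D}$ by (2). Also $\operatorname{Var}w_i\le\bar w_i/n_D$, so Cauchy–Schwarz gives

$$\mathbb ES^2\le n_E\sum_i\operatorname{Var}w_i\le n_E/n_D.$$

*Bias.* Let $\ell(x)=\min\{2C_1,\;C_2\|x-\pi(x)\|\}$ and $B=|\Delta\ell|$. The sample mean of $\ell$ is at most $C_2\,d(D,E)$. Thus (A1) and (A2) give

$$\|G_{\bar w}(\theta)-M'(\theta)\|=\left\|\int\big[g(\pi(x),\theta)-g(x,\theta)\big]\,dP(x)\right\|\le\int\ell\,dP\le C_2\,d(D,E)+B .$$

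Applying (2) to $\ell-C_1$ gives $\mathbb EB\le C_1/\sqrt{n_D}$.

*Combining the bounds.* Let $h=\hat\theta-\theta^*$ and $r=\|h\|\le\rho$. The segment from $\hat\theta$ to $\theta^*$ lies in $\Theta_0$, so minimality gives $\langle G_v(\hat\theta),h\rangle\le0$. This step does not require the objective to be convex. By Lemma 1,

$$\lambda r^2\le\langle M'(\hat\theta)-G_v(\hat\theta),h\rangle\le r\,\|M'(\hat\theta)-G_v(\hat\theta)\|,$$

and therefore

$$\lambda r\le C_2\,d(D,E)+N+A+B+C_2Sr.\tag{7}$$

By the arithmetic–geometric mean inequality,

$$C_2Sr\le\left(\frac\lambda2+\frac{C_2^2S^2}{2\lambda}\right)r\le\frac{\lambda r}2+\frac{C_2^2\rho}{2\lambda}S^2 .$$

Substituting this in (7) proves (5) with

$$\xi=\frac2\lambda(N+A+B)+\frac{C_2^2\rho}{\lambda^2}S^2 .$$

The bound on $\mathbb E\xi$ is the same for every $E$ of size $n_E$, so it also holds unconditionally. Markov's inequality gives (6).

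If $\Theta$ is compact, then $\Theta_0=\Theta$ and $\hat\theta$ is a global minimizer. If $R\to0$ in probability, then (6) gives $r<\rho$ with probability tending to one. On that event $\Theta_0$ is a neighborhood of $\hat\theta$ in $\Theta$, so $\hat\theta$ is a local minimizer on $\Theta$. ∎

### 4.2 The Tradeoff for Signed Weights

Adding public points lowers $d(D,E)$ and raises $n_E/n_D$. This is the tradeoff found in [3]. For signed weights the noise is centered, so it can be handled like the sampling term.

**Proposition 2.** *In Proposition 1, if $v=\tilde w$ and $n_E/n_D\to0$, then $\|\hat\theta-\theta^*\|=O_p\big(d(D,E)\vee n_D^{-1/2}\big)$.*

**Proof.** Bound the noise by the second inequality in (3). This replaces $N$ in (7) by $\|G_{Z/n_D}(\theta^*)\|+C_2r\|Z\|_1/n_D$. The $Z_i$ are independent and centered with variance $8/\varepsilon^2$, so

$$\mathbb E\|G_{Z/n_D}(\theta^*)\|^2\le\frac{8C_1^2n_E}{\varepsilon^2n_D^2}=o(1/n_D).$$

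Both $S$ and $\|Z\|_1/n_D$ tend to zero in probability. Hence $(\lambda-o_p(1))\,r\le C_2\,d(D,E)+O_p(n_D^{-1/2})$. ∎

## 5 Examples

The first example concerns the existence statement in Proposition 1, and the second concerns its rate. Neither is needed for the proof.

### 5.1 A Local Minimizer Need Not Exist

Take $\Theta=\mathbb R$ and $m(x,\theta)=\sqrt{1+\theta^2}-x\theta$. Let the private points be uniform on $[-1,1]$ and the public points uniform on $[2,3]$. Then $M(\theta)=\sqrt{1+\theta^2}$, and (A1)–(A3) hold with $C_1=4$ and $C_2=1$. However, $\Theta$ is not compact and $d(D,E)\ge1$.

Every public point satisfies $g(y_i,\theta)\le-1$ for all $\theta$. By (3) and (4), for either choice of $v$,

$$G_v(\theta)\le-1+4\|Z\|_1/n_D\qquad\text{for all }\theta .$$

If $n_E/n_D\to0$, the objective is therefore strictly decreasing with probability tending to one, and then it has no local minimizer. So (A1)–(A3) alone do not imply the existence claim in [3].

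### 5.2 The Noise Term Is Attained by Nonnegative Weights

Take $\Theta=[-1,1]$ and $m(x,\theta)=(\theta-x)^2/2$. Let $P$ be the point mass at $0$, so that $\theta^*=0$, and let the public points be i.i.d. uniform on $[0,1]$. Suppose $n_E/n_D\to0$ and $n_E/\sqrt{n_D}\to\infty$.

All the weight of $w$ lies on the smallest public point, and $d(D,E)=O_p(1/n_E)$. Thus $d(D,E)$ and $n_D^{-1/2}$ are both $o_p(n_E/n_D)$. Since $\mathbb E[(Z_i\vee0)\,y_i]=1/(2\varepsilon)$, the law of large numbers shows that the estimator with $v=\tilde w^+$ satisfies, with probability tending to one,

$$\hat\theta=\frac{\sum_i\tilde w_i^+y_i}{\sum_i\tilde w_i^+}=(1+o_p(1))\,\frac{n_E}{2\varepsilon n_D}.$$

Hence the term $n_E/n_D$ in (6) cannot in general be reduced for nonnegative weights.

## 6 Discussion and Conclusion

The division into noise, sampling error and bias follows [2], [3], and the Lipschitz step in the bias is the one behind [3, Lemma 1]. The simplification comes from the order of the comparisons. In [3] the weighted public points are compared with the private sample, which must then be compared with the population uniformly in $\theta$. Here they are compared first with the population projected onto $E$. The sampling error then lives on a finite set, where second moments suffice.

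The proof uses the independence of $D$ and $E$ assumed in [3], but nothing about the law of $E$. It therefore applies to any public subset chosen independently of $D$. We make no claim about a subset selected using the same private sample, as in Algorithm 2 of [3].

In conclusion, the rate follows from a first-order condition, three variance calculations and the mean absolute value of the noise. The dimensions $p$ and $q$ enter the bound (5) only through $C_1$, $C_2$, $\lambda$ and $\rho$.

## References

1. Dwork C, McSherry F, Nissim K, Smith A. Calibrating noise to sensitivity in private data analysis. Theory of Cryptography. 2006:265–284.
2. Lei J. Differentially private M-estimators. Advances in Neural Information Processing Systems. 2011:361–369, and supplementary appendix.
3. Wang M, Ji Z, Kim HE, Wang S, Xiong L, Jiang X. Selecting optimal subset to release under differentially private M-estimators from hybrid datasets. IEEE Transactions on Knowledge and Data Engineering. 2018; 30(3):573–584.
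4. van der Vaart AW. Asymptotic Statistics. Cambridge University Press; 1998.
5. Hjort NL, Pollard D. Asymptotics for minimisers of convex processes. 1993. arXiv:1107.3806.
6. Cramér H. Mathematical Methods of Statistics. Princeton University Press; 1946.
7. Kuchibhotla AK. Deterministic inequalities for smooth M-estimators. 2018. arXiv:1809.05172.
8. Lin Z, Gopi S, Kulkarni J, Nori H, Yekhanin S. Differentially private synthetic data via foundation model APIs 1: Images. 2023. arXiv:2305.15560.
9. González T, Fanti G, Ramdas A. Private Evolution converges. 2025. arXiv:2506.08312.
10. Xu H, Mannor S. Robustness and generalization. Machine Learning. 2012; 86(3):391–423.
11. Loh PL, Wainwright MJ. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. Journal of Machine Learning Research. 2015; 16:559–616.
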